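# Which tensor formats have a compact matrix form

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider formats for complex tensors with ordered modes. Each level (rank) of a format is preserved by linear maps in the modes, by contraction and by insertion of dummy modes, and entrywise products of tensors of one level lie in one higher level. We prove that the tensors of a fixed level have tensor-train (TT) ranks polynomial in the order and the mode size in each of two cases. In the first, the format contains the TT format and no level contains all $2\times\dots\times2$ tensors. In the second, the number of parameters grows like a power of the order that does not depend on the level. The first case follows from an analogue of the grid theorem: if the TT ranks of a family are superpolynomial, then two copies of a member and one train of bounded rank produce any $2\times\dots\times2$ tensor. In both cases the ranks can be unbounded.

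## 1. Introduction

We give conditions under which the basic operations of a tensor format force a matrix product representation. The model is the canonical format,

$$A(i_1,\dots,i_d)=\sum_{s=1}^R u_1(i_1,s)\cdots u_d(i_d,s).\tag{1}$$

Oseledets [1] showed that (1) can be rewritten in the tensor-train form

$$A(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),\tag{2}$$

with matrices of size at most $R$. He also showed that (2) supports contraction, addition, products and recompression with a number of parameters linear in $d$. Could a much larger format support these operations and still avoid the curse of dimensionality?

All tensors below are complex, their modes are linearly ordered, and indices start at $0$. A tensor of size $2\times\dots\times2$ is *binary*. A *minor* of a tensor is obtained by applying linear maps in the modes and by deleting or inserting modes of size one. The order of the modes is kept. Contraction with a vector and insertion of a dummy index are examples.

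A *format* is a sequence of sets of tensors $\mathcal F_1\subset\mathcal F_2\subset\dots$, called *levels*, with two properties.

- **(F1)** Each level is closed under taking minors.
- **(F2)** For each $s$ there is $s'$ such that the entrywise product of any two tensors of equal size in $\mathcal F_s$ lies in $\mathcal F_{s'}$.

Canonical, TT and tensor ring ranks all define formats. Property (F2) is closure under the matrix-by-vector product with a diagonal matrix. No parametrization or network structure is assumed.

Earlier comparisons concern specific formats, such as the canonical [1] and hierarchical [2] ones. Classes closed under linear maps and contraction were studied by Draisma and Kuttler [3] and by Draisma and Eggermont [4], who bound the degrees of their equations. Universality for fixed order and growing mode size is proved in [5].

Our Theorem 1 is closest in spirit to the grid theorems for graph minors [6] and vertex-minors [7]. It is also related to the observation that universal quantum states need unbounded entanglement width [8]. We know of no earlier bound on the sizes in (2) derived from closure properties of this kind.

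## 2. Compression ranks of a format

Let $A_k$ be the unfolding of $A$ whose rows are indexed by the first $k$ modes, and put $r(A)=\max_k\operatorname{rank}A_k$. By [1, Theorem 1], form (2) exists with the *compression ranks* $\operatorname{rank}A_k$ as its matrix sizes. We write $d$ for the order of $A$, and $n$ for the larger of $2$ and its largest mode size.

Given tensors $C_1,\dots,C_k$, insert modes of size one so that their orders become equal. Form their Kronecker product mode by mode, and take a minor. We say that the result is *assembled* from $C_1,\dots,C_k$. In other words, the tensors are laid along one line, each in its own order, and indices at the same position may be identified or summed.

**Theorem 1.** *Let $\mathcal C$ be a set of tensors that contains, for every $N$, a tensor with $r(A)>(nd)^N$. Then there is $R$ such that every binary tensor can be assembled from two copies of some tensor in $\mathcal C$ and one tensor $G$ with $r(G)\le R$.*

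A format *contains TT* if, for each $R$, some level contains all tensors with $r(A)\le R$. It is *proper* if no level contains all binary tensors. It has *polynomial compression ranks* if each level has a number $N$ with $r(A)\le(nd)^N$ for all its tensors.

**Theorem 2.** *A format that contains TT is proper if and only if it has polynomial compression ranks.*

Thus it is enough that each level misses a single binary tensor.

The next theorem does not assume that the format contains TT. A format has *exponent $c$* if each level has a constant $C$ such that, for every tensor of that level and every $m\geq1$, its binary minors of order $m$ form a set of dimension at most $Cm^c$. This holds if the binary tensors of order $m$ in each level depend polynomially on $O(m^c)$ parameters.

**Theorem 3.** *A format with a finite exponent has polynomial compression ranks.*

The *outer product* $A\otimes B$ places all modes of $A$ before those of $B$. Adding this operation singles out the TT format.

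**Theorem 4.** *Suppose that a format is proper and each level is closed under outer products. Then $r(A)$ is bounded on each level. If the format has a tensor with $r(A)\ge2$, it also contains TT.*

These statements concern exact representation at a fixed level. The number $N$ comes from Ramsey's theorem and is very large.

## 3. Basic operations

Assembling is transitive, because two ways of inserting modes into a tensor have a common refinement. A modewise Kronecker product is an entrywise product of two minors. Hence everything assembled from a bounded number of tensors of one level lies in one level. Several factors with bounded $r$ can be merged into one, and their bounds multiply.

Form (2) shows that a tensor with $r(A)\le2^j$ is a minor of a chain in which each pair of neighbouring positions shares $j$ identity matrices $I_2$. This chain is assembled from $2j$ outer powers of $I_2$, or from $j(d-1)$ single copies of $I_2$.

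### Generic ranks

The first lemma is a standard algebraic form of the Sauer–Shelah argument; compare the cone-closed bases of [9].

**Lemma 1.** *Let $f(x)$ be a vector of polynomials, affine in each variable. The span over $\mathbb C(x)$ of its derivatives of all orders in a chosen set of variables has a basis $\partial_\alpha f$, $\alpha\in\Delta$, where the set of monomials $\Delta$ is closed under taking divisors. If $|\Delta|=q\geq1$, then $\Delta$ involves at least $\log_2q$ and at most $q-1$ variables.*

*Proof.* Choose the basis greedily in a graded monomial order. Suppose that $\partial_\alpha f$ is a combination of earlier derivatives. Differentiating this relation in $x_j$ expresses $\partial_{\alpha x_j}f$ through earlier derivatives. So the complement of $\Delta$ is closed under multiplication. The two counts follow because the members of $\Delta$ are squarefree and each variable involved belongs to $\Delta$. ∎

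For a binary tensor, let $P(z)$ be its contraction with the vectors $(1,z_l)$. For disjoint sets of modes $I,J$, define the following ranks over $\mathbb C(z)$:

$$\rho(I,J)=\operatorname{rank}[\partial_\alpha\partial_\beta P]_{\alpha\subset I,\ \beta\subset J},\qquad
\tau(I,J)=\operatorname{rank}[\partial_\alpha\partial_lP]_{\alpha\subset I,\ l\in J}.$$

Both are monotone in $I$ and $J$. The number $\rho(I,J)$ is the rank of the unfolding between $I$ and $J$ after the other modes are contracted with generic vectors.

**Lemma 2.** *For a nonzero binary tensor the following hold.*

*(a) If $\rho(I,J)>(|I|+1)^m$, there are $I'\subset I$ and $J'\subset J$ with $|I'|=m$, $|J'|\le2^m$ and $\rho(I',J')=2^m$.*

*(b) If $\rho(I,J)\ge2^q$, there are $I'\subset I$ and $J'\subset J$, each of size at most $q$, with $\tau(I',J')=q$.*

*(c) If $\rho(I,J)\ge2$, then $\rho(\{i\},\{j\})=2$ for some $i\in I$ and $j\in J$.*

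*(d) For disjoint $I,J,J'$, we have $\rho(I,J\cup J')\le\rho(I,J)\rho(I,J')$.*

*Proof.* For (a), apply Lemma 1 to the rows. The basis contains a monomial of degree $m$ together with all its divisors. Keep these $2^m$ rows and apply the lemma to the columns.

For (b), apply the lemma to the columns to get $q$ independent first derivatives. Keep these columns and apply it to the rows. For (c), keep two independent rows indexed by $1,z_i$ and apply it to the columns.

For (d), contract the remaining modes generically. Let $T(y,y')$ be the tensor on $I$ obtained from values $y$ on $J$ and $y'$ on $J'$, and put $a=\rho(I,J)$. Choose $y_1,\dots,y_a$ so that the $T(y_j,y')$ are independent for one $y'$, and hence for generic $y'$. For such $y'$ they span all $T(y,y')$. As $y'$ varies, each $T(y_j,y')$ stays in a space of dimension at most $\rho(I,J')$. ∎

### Doubling

A *doubled tensor* is a binary tensor $\Phi(i_1,\dots,i_L;i'_1,\dots,i'_L)$. The pair of modes $i_l,i'_l$ is its $l$-th *site*. A *shuffle* of $\Phi$ orders all $2L$ modes while keeping the order of the unprimed modes and the order of the primed modes. The *natural shuffle* is $i_1,i_1',i_2,i_2',\dots$.

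We call $\Phi$ *regular* if, for every set $Z$ of sites, $\rho$ between the unprimed and the primed modes of $Z$ equals $2^{|Z|}$. We call it *$p$-homogeneous* if the increasing bijection between any two equally large sets of at most $p$ sites preserves all values of $\rho$ and $\tau$ within them.

**Lemma 3.** *For all $p,L$ there is $N$ with the following property. If $r(A)>(nd)^N$, there is a regular $p$-homogeneous doubled tensor with $L$ sites, each shuffle of which is assembled from two copies of $A$.*

*Proof.* Let $\operatorname{rank}A_k>(nd)^N$. Contract the first $k$ modes with vectors $(1,x_l)$, where $x_l\in\mathbb C^{n_l-1}$, to get a vector $f(x)$. Its derivatives at any point span the row space of $A_k$.

There are at most $(nd)^N$ monomials of degree less than $N$. So Lemma 1 gives a monomial of degree $N$ whose divisors index independent derivatives. Its variables belong to distinct modes, since otherwise its derivative would vanish. Specializing $x$ generically gives a minor $B(i_1,\dots,i_N;y)$, with binary indices $i_l$, whose $2^N$ rows are independent. Here $y$ is the multi-index of the last $d-k$ modes.

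Put $w(y)=\sum_l y_ln^l$ and

$$\Phi(i;i')=\sum_y t^{w(y)}B(i;y)B(i';y).\tag{3}$$

The weight $t^{w(y)}$ factors over the modes. Therefore every shuffle of $\Phi$ is assembled from two copies of $B$.

By the Cauchy–Binet formula, each principal minor of the matrix (3) is a sum of squared determinants multiplied by powers of $t$. The numbers $w(y)$ are distinct, so the chosen rows have a unique column basis of least weight. Hence all principal minors are nonzero for generic $t$. Setting the indices outside a set of sites to $0$ now shows that $\Phi$ is regular.

Colour each set of at most $p$ sites by its list of values of $\rho$ and $\tau$. The number of colours depends only on $p$. For large $N$, Ramsey's theorem gives $L$ sites on which the colour depends only on the size of the set. Contract all other sites generically. ∎

### Two consequences of long-range rank

We write $J<J'$ if every mode of $J$ precedes every mode of $J'$. In the next two lemmas $A$ is binary, and $J_1<\dots<J_t$ are sets of modes disjoint from $I$.

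**Lemma 4.** *Suppose that $|I|=m$, $t=2^m$, and $\rho(I,J_a)=2^m$ for all $a$. Then every binary tensor of order $m$ is assembled from $A$ and a tensor $G$ with $r(G)\le3$.*

*Proof.* Fix a generic $z$. For each $a$, the vectors $(\partial_\alpha\partial_\beta P(z))_{\alpha\subset I}$ with $\beta\subset J_a$ span $\mathbb C^{2^m}$. Choose $\beta_a\subset J_a$ successively so that the corresponding vectors form a basis.

For $l\notin I$, put $w_{a,l}=(0,1)$ if $l\in\beta_a$, and $w_{a,l}=(1,z_l)$ otherwise. Contracting $A$ with

$$G=\sum_a g_a\bigotimes_{l\notin I}w_{a,l}$$

gives any prescribed tensor on $I$ for suitable $g_a$.

Consider a cut of $G$. The terms with $J_a$ entirely on the left have a common right factor. Those with $J_a$ entirely on the right have a common left factor. At most one term remains, so $r(G)\le3$. ∎

**Lemma 5.** *Suppose that $t=q^k$ and $\tau(I,J_a)\ge q$ for all $a$. Then some tensor assembled from $k$ copies of $A$ has a family of binary minors of order $k|I|$ whose dimension is at least $q^k$.*

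*Proof.* Fix a generic $z$ and put $v_l=(\partial_\alpha\partial_lP(z))_{\alpha\subset I}$. For each $a$, the products $v_{l_1}\otimes\dots\otimes v_{l_k}$ with all $l_j\in J_a$ span a space of dimension at least $q^k$. Choose one product for each $a$ so that the $q^k$ chosen products are independent.

Place the $k$ modes chosen for $a$, one from each copy, at a common position. This respects the order of every copy because $J_1<\dots<J_t$. Keep all other modes at separate positions.

Contract the $a$-th common position with $\bigotimes_j(1,z_{l_j})+g_a(0,1)^{\otimes k}$. Contract all other modes outside the copies of $I$ with $(1,z_l)$. Up to a change of basis, the derivatives of the result with respect to the $g_a$ at $g=0$ are the chosen products. The Jacobian therefore has rank $q^k$. ∎

One tensor satisfies the hypotheses of both lemmas. Let $W_{q,t}$ have $t+1$ successive groups of $q$ binary modes. Let it equal $1$ when all groups carry the same multi-index, and $0$ otherwise. Its polynomial is $\prod_{j=1}^q(1+\prod_{a=0}^t z_{a,j})$. For the first group $I$ and any other group $J$, this gives

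$$\rho(I,J)=2^q,\qquad\tau(I,J)=q.\tag{4}$$

## 4. Recompression to the identity matrix

The main step turns a regular doubled tensor into

$$E_s(i;i')=\prod_{a=1}^s\delta(i_a,i'_a).$$

The difficulty is that its sites may be coupled to one another. We give two procedures that remove this coupling exactly.

### Recompression by blocks

The first procedure chooses subspaces on which a small space of matrices acts by scalars. This idea comes from the construction of quantum codes in [10].

**Lemma 6.** *Let $U_1,\dots,U_L$ be spaces of $Q\times Q$ matrices, each of dimension at most $D$, where $Q\ge16D^6$. Let $\Phi\in U_1\otimes\dots\otimes U_L$ be a nonsingular matrix. Then linear maps, applied separately to the row and column index of each factor, turn $\Phi$ into $E_s$ with $s\ge L/2$.*

*Proof.* We remove the factors one at a time. Let $0\ne\Psi\in U\otimes V$, where $U$ is the first remaining factor and $V$ is the product of the others. Regard the elements of $U$ as bilinear forms $M(\xi,\eta)$.

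There is a subspace $X\subset\mathbb C^Q$ of codimension at most $2D^2$ such that each $M\in U$, restricted to $X\times\mathbb C^Q$, is zero or has rank at least $2D$. To find it, repeatedly pass to the left kernel of a nonzero restriction of smaller rank. Each step lowers the dimension of the space of restrictions, so there are at most $D$ steps.

Let $M_1,\dots,M_e$ be a basis of the restrictions, and write $\Psi|_X=\sum_hM_h\otimes\Psi_h$ with $\Psi_h\in V$. For generic $\xi_0,\xi_1\in X$, the $2e$ linear forms $M_h(\xi_j,\cdot)$ are independent. Indeed, for a fixed nonzero pair of restrictions, the equation

$$M(\xi_0,\cdot)+M'(\xi_1,\cdot)=0$$

has codimension at least $2D$ in $X^2$. Such pairs form a projective space of dimension less than $2D$.

Hence, for any $h$, there are $\eta_0,\eta_1$ with $M_{h'}(\xi_j,\eta_{j'})=\delta_{hh'}\delta_{jj'}$. We therefore have two possible moves:

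- replace $\Psi$ by $I_2\otimes\Psi_h$ and continue with $\Psi_h$;
- replace $\Psi$ by a contraction $\Psi(\xi,\eta)\in V$.

Let $a$ be the largest rank of a $\Psi_h$, with $a=0$ if $e=0$. Let $a'$ be the largest rank of a contraction. The restriction $\Psi|_X$ has rank at most $DQa$. For fixed $\xi$, the forms $M(\xi,\cdot)$ span at most $D$ dimensions, so $\Psi(\xi,\cdot)$ has rank at most $Da'$. Using a basis of a complement of $X$, we obtain

$$\operatorname{rank}\Psi\le DQa+2D^3a'.$$

So either the first move loses at most a factor $2DQ$ in rank, or the second loses at most a factor $4D^3$. Make such a move at each step.

We end with a nonzero scalar. If the first move was used $s$ times, then

$$Q^L\le(2DQ)^s(4D^3)^{L-s}\le Q^s(4D^3)^L\le Q^{s+L/2}.$$

Thus $s\ge L/2$. ∎

*Proof of Theorem 1.* If $R=3$ works, we are done. Otherwise there is a binary tensor, say of order $m$, that cannot be assembled with $R=3$. Choose $b$ so that

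$$2^b\ge16D^6,\qquad D=(2b+1)^{2m}.$$

For any large $L$, Lemma 3 gives a regular $(m+2^m)$-homogeneous $\Phi$ with $Lb$ sites, assembled from two copies of a member of $\mathcal C$. Split its sites into $L$ successive blocks of $b$ sites. Let $Z$ be the set of modes of one block, and let $J$ be the set of modes of all later blocks.

We claim that $\rho(Z,J)\le(2b+1)^m$. Otherwise Lemma 2(a) gives $I'\subset Z$ and $J'\subset J$ with $|I'|=m$, $|J'|\le2^m$ and $\rho(I',J')=2^m$. By homogeneity we may move $I'$ to the first sites and place $2^m$ successive copies of $J'$ after it. Lemma 4, applied to the natural shuffle, then contradicts the choice of $m$.

The same bound holds for the earlier blocks. By Lemma 2(d), the unfolding between $Z$ and all other modes has rank at most $D$. Thus Lemma 6 applies with $Q=2^b$, the spaces $U_a$ being the column spaces of these unfoldings.

The resulting maps on the unprimed blocks form an outer product with compression ranks at most $2^b$. So do the maps on the primed blocks. Since $L$ is arbitrary, every shuffle of every $E_s$ is assembled from two copies of a member of $\mathcal C$ and a tensor with compression ranks at most $4^b$.

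Given $q$, put $t=2^q$ and $s=qt$. Shuffle $E_s$ so that $i'_a$ is adjacent to $i_{a+q}$ for all $a\le s-q$. Identify these adjacent indices by an outer power of $I_2$, which has compression ranks at most $2$. The result is $W_{q,t}$. By (4) and Lemma 4, we obtain every binary tensor of order $q$, with $R=6\cdot4^b$. ∎

*Proof of Theorem 2.* Suppose that some level has no polynomial bound. By Theorem 1, every binary tensor is assembled from three tensors of one fixed level, so the format is not proper.

Conversely, a generic binary tensor of order $d$ has $r(A)=2^{\lfloor d/2\rfloor}$. A level with a polynomial bound misses it when $d$ is large. ∎

### Recompression by contractions

For Theorem 3 the block maps of Lemma 6 are unavailable, because the format need not contain TT. The second procedure uses only two auxiliary tensors, both of bounded order.

**Lemma 7.** *For all $B,s$ and all sufficiently large $L$, the following holds. Let $\Phi$ be a regular doubled tensor with polynomial*

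$$P=u\,G_1(z_1,z_1')\cdots G_L(z_L,z_L')\,v,\tag{5}$$

*where the $G_l$ are $B\times B$ matrices, affine in each variable. Then $E_s$ is obtained from $\Phi$ by contraction with two binary tensors of order at most $B$ and by linear maps in single modes. The unprimed and primed modes of $E_s$ come, in order, from the unprimed and primed modes of $\Phi$.*

*Proof.* Fix a generic point $z^0$. To *freeze* a site is to substitute its coordinates from $z^0$.

The *crossing rank* of a polynomial is the rank of its coefficient matrix between the unprimed and the primed variables. It is subadditive and submultiplicative. By regularity, freezing all but $j$ sites leaves a polynomial of crossing rank $2^j$.

We use the following observation twice. Let a function on the intervals of a sequence of length $M^{K+1}$ be monotone under inclusion and take values in $\{0,\dots,K\}$. Then there are $M$ consecutive intervals of equal length, each having the same value as their union. Otherwise, repeated subdivision into $M$ parts would change the value $K+1$ times. The lengths used below are all determined by $B$ and $s$ in this way.

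*Step 1: invertible factors.* Apply the observation to the generic rank of the product over an interval. We get $2M+1$ consecutive intervals that have the same rank $\varrho$ as their union. Freeze the odd intervals and all sites outside the union.

Factor each frozen interval product through $\mathbb C^\varrho$, and absorb the two factors into its neighbours. Then (5) becomes $uK_1\cdots K_Mv$, with new $u,v$ and with $\varrho\times\varrho$ matrices $K_a$. These are invertible at $z^0$, because the product over the union has rank $\varrho$. Changing bases between the factors, we arrange that $K_a(z^0)=I$.

*Step 2: a common algebra.* The span of the values of an interval product now increases with the interval. Apply the observation to its dimension, and freeze the sites outside the intervals obtained. We call these intervals *blocks*, and again denote their products by $K_a$. Each block has the same number $w\geq1$ of unfrozen sites.

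The values of each block span one space $\mathcal A$, and so do the values of their total product. Hence $\mathcal A$ is an algebra containing $I$.

Pass to $\mathcal Av$ modulo its subspace of vectors $y$ with $u\mathcal Ay=0$. Then $\mathcal Av$ is the whole space and $u\mathcal A$ is its whole dual. Put $\mathcal A$ in block triangular form, with irreducible diagonal parts $\pi_1,\dots,\pi_h$, where $h\le B$. By Burnside's theorem, each $\pi_j(\mathcal A)$ is a full matrix algebra.

*Step 3: a diagonal part of large crossing rank.* Choose $b$ with $(bB^4)^B<2^{b-B}$. We claim that any $b$ consecutive blocks contain an interval $J$ of blocks such that some entry of some $\pi_j(K_J)$ has crossing rank greater than $B^2$. Here $K_J$ is the product over $J$.

Suppose not. Split off one diagonal part and write $K_a=\begin{pmatrix}K'_a&C_a\\0&K''_a\end{pmatrix}$. The corner of an interval product is

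$$\sum_aK'_{<a}\,C_a\,K''_{>a}.$$

Each entry of this sum has at most $bB^2$ terms. Entries of $C_a$ have crossing rank at most $2^w$, and entries of $K''_{>a}$ have crossing rank at most $B^2$. By induction on the number of diagonal parts, every entry of an interval product has crossing rank at most $B^2(bB^42^w)^{h-1}$.

Freezing all other blocks therefore leaves crossing rank at most

$$(bB^42^w)^B<2^{b-B+wB}\le2^{wb}.$$

This contradicts regularity.

*Step 4: separators of rank one.* Fix a diagonal part $\pi$. We claim that, for $0\le j<B$, any $2^j-1$ consecutive blocks can be contracted with vectors so that their image under $\pi$ is nonzero and has rank at most $B-j$. For $j=0$, take the empty product.

For the induction step, let $e$ and $f$ be such images for two strings with one block $K$ between them. If either has rank less than $B-j$, freeze everything else.

Otherwise both have rank $B-j\ge2$. The values of $e\,\pi(K)f$, viewed as square matrices of that size, span all such matrices. In particular, they are not all proportional. Hence we can fix all variables but one so that the two coefficient matrices of the remaining variable are independent. Their pencil contains a nonzero singular matrix, which is obtained by contracting that mode with a vector.

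This proves the claim. Thus any $2^B$ consecutive blocks give a matrix of rank one under $\pi$.

*Step 5: separation.* Reserve the first and the last block. By Step 3 and the pigeonhole principle, there are intervals $J_1<\dots<J_s$ that satisfy the claim of Step 3 for the same $\pi$. We may choose them so that each has one flanking block on either side. We may also leave $2^B$ further blocks before, between and after the flanked intervals. Freeze all unused blocks.

The derivatives of $Kv$ for the last block span $\mathcal Av$. By Lemma 1, at a generic point, derivatives in at most $B$ variables already span it. So we can replace $Kv$ by any vector, contracting at most $B$ modes with one tensor and the other modes with vectors. The same holds for $uK$ in the first block.

We can therefore select any matrix coefficient of $\pi$. Turn the separators into matrices $\eta_a\xi_a$ of rank one, for $0\le a\le s$. For suitable end vectors, the resulting polynomial is a nonzero multiple of

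$$\prod_{a=1}^s\xi_{a-1}\,\pi(K_a^-K_{J_a}K_a^+)\,\eta_a,$$

where $K_a^\pm$ are the flanking blocks.

The values of $\xi_{a-1}\pi(K_a^-)$ span all rows, and those of $\pi(K_a^+)\eta_a$ span all columns. So each entry of $\pi(K_{J_a})$ is a combination of at most $B^2$ specializations of the $a$-th factor. By Step 3, one of these has crossing rank at least $2$. Lemma 2(c) reduces it to $I_2$ between one unprimed and one primed mode. Doing this in every factor gives $E_s$. ∎

*Proof of Theorem 3.* Let the exponent be $c\geq0$, and fix an integer $k>c$. For any $C$ we have $q^k>C(kq)^c$ when $q$ is large. Lemma 5 therefore gives the following statement.

$(*)$ *For each level and all large $q$, no binary tensor of that level has a set $I$ with $|I|\le q$ and sets $J_1<\dots<J_{q^k}$, disjoint from $I$, with $\tau(I,J_a)\ge q$ for all $a$.*

Suppose that some level has no polynomial bound. All shuffles of the doubled tensors supplied by Lemma 3 then lie in one level. Take $q$ from $(*)$ for that level, and let $\Phi$ be regular and $2q$-homogeneous with many sites.

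Every cut between sites of the natural shuffle has rank less than $B=2^q$. Otherwise Lemma 2(b) and homogeneity would give the sets forbidden by $(*)$. By [1, Theorem 1], $\Phi$ has the form (5), and Lemma 7 applies for every $s$.

The format contains $I_2$, which is a minor of $\Phi$. Every binary tensor of order at most $B$ is assembled from at most $B^2$ copies of $I_2$, so these tensors lie in one level. It follows that all shuffles of all $E_s$ lie in one level.

Finally, $W_{q',t}$ is assembled from two such shuffles. One joins groups $0$ and $1$, groups $2$ and $3$, and so on. The other joins groups $1$ and $2$, groups $3$ and $4$, and so on. Hence all $W_{q',t}$ lie in one level. By (4), this contradicts $(*)$ for that level. ∎

## 5. Comparison of formats

### Outer products

*Proof of Theorem 4.* If the format has no tensor with $r(A)\ge2$, there is nothing to prove. Otherwise, applying Lemma 1 to rows and then to columns, as in Lemma 2(c), shows that $I_2$ is a minor of such a tensor. Its outer powers lie in one level. By the remarks opening Section 3, the format contains TT.

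Suppose that $r$ is unbounded on a level. Given $q$, take an unfolding of rank at least $2^q$. By Lemma 1, after changes of basis in the modes, it has $q$ independent rows whose multi-indices $e_1,\dots,e_q$ each have exactly one nonzero entry.

Apply (3) to this unfolding, with all unprimed modes first. The resulting tensor $\Phi$ lies in a level independent of $q$. For generic $t$, its submatrix $M$ on $e_1,\dots,e_q$ is invertible.

Lay copies of $\Phi$ along a line, so that the primed modes of each copy share their positions with the unprimed modes of the next. The odd copies form one outer product and the even copies form another.

At a junction, contract with $\sum_{j,l}X_{jl}\,e_j\otimes e_l$, where $e_j$ now denotes the corresponding unit tensor. This junction tensor has compression ranks at most $2$ when $X$ is diagonal, and at most $4$ when $X$ has rank one. So ranks at most $6$ suffice both for $\operatorname{rank}(X-I)\le1$ and for a diagonal $X$ depending on a new binary index. Contract the two ends with combinations of the $e_j$, which have ranks at most $2$. All products

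$$u\,MX_1MX_2\cdots M\,v$$

obtained in this way lie in one level, independent of $q$ and of their length.

By Gauss–Jordan elimination, every invertible $q\times q$ matrix is a product of $2q$ matrices $X$ with $\operatorname{rank}(X-I)\le1$. This condition is invariant under conjugation by $M$. We can therefore make $MX_1M\cdots X_{2q}M=I$.

Placing such strings around the diagonal junctions gives $uD_1(i_1)\cdots D_m(i_m)v$ with arbitrary diagonal matrices $D_l(i_l)$. This is an arbitrary binary tensor of canonical rank at most $q$. Taking $q=2^m$ contradicts properness. ∎

### Recursive formats

Theorems 2 and 3 extend to modes placed at the leaves of a binary tree. In that setting, minors may insert or delete leaves of size one, and (F2) concerns tensors on the same tree. The tensors on caterpillar trees form a format in our sense. If this format is proper and contains TT, or has a finite exponent, then on each level the unfoldings at all edges of all trees have ranks polynomial in $nd$.

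To see this, suppose that edge ranks are not polynomially bounded. The proof of Lemma 3 gives $N$ binary modes on one side of an edge with $2^N$ independent rows, for arbitrarily large $N$. At least $L=\lfloor\log_2N\rfloor$ of these modes branch off one path from that edge at different points. Fix the others and delete them.

Formula (3), with the unprimed modes first, now gives a tensor of a fixed level on a caterpillar. It has order $2L$ and a compression rank $2^L$. This contradicts Theorem 2 or Theorem 3.

### Polynomial ranks do occur

For Theorem 2, let $\mathcal D_s$ consist of the sums of products $uG'_1(i_1)\cdots G'_d(i_d)v$ of the following kind. The vectors $u,v$ and some $s\times s$ cores $G_l$ are fixed for the whole sum. In each term, $G'_l=G_l$ at all but at most $s$ positions.

Deleting a mode of size one merges its core with a neighbour. Entrywise products take Kronecker products of the cores and at most double the number of exceptional positions. So this is a format, and it contains TT.

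Its binary tensors at level $s$ depend on $O(d^s)$ parameters, so it is proper. It contains every tensor supported on multi-indices with at most $s$ nonzero entries. Its compression ranks therefore reach $\binom{\lfloor d/2\rfloor}{\lfloor s/2\rfloor}$.

For Theorem 3, let $\mathcal M_k$ consist of the tensors assembled from at most $k$ binary tensors with polynomials $\sum z_az_b$, each sum running over the edges of a matching. Taking $k$ disjoint matchings across one cut gives rank $\lfloor d/2k\rfloor^k$.

This format has exponent $1$. Write a generic binary minor on a set $I$ of $m$ positions as a polynomial in variables indexed by $I$. Divide out, at each position, the factor it contributes when no edge uses it. What remains is a sum over tuples of edges, one from each matching, with weights that are multiplicative over connected components.

The cumulants of these weights vanish on disconnected tuples. Hence the sum is a fixed polynomial in fewer than $2^k$ sums over connected tuples. Each of these is a constant plus a function determined by the maps within graph distance $k$ of $I$. The union of the matchings has degree at most $k$, so only $O(m)$ parameters occur.

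Thus in both theorems $N$ must be allowed to grow with the level. Property (F2) also cannot be dropped from Theorem 3. The minors of all shuffles of the $E_s$ have linearly many parameters and exponential compression ranks.

| Class, at a fixed level | Parameters of binary minors of order $m$ | (F2) | Outer products keep the level | Compression ranks |
|---|---|---|---|---|
| Canonical | $O(m)$ | yes | no | bounded |
| TT | $O(m)$ | yes | yes | bounded |
| $\mathcal M_k$ | $O(m)$ | yes | no | polynomial |
| $\mathcal D_s$ | $O(m^s)$ | yes | no | polynomial |
| Minors of shuffles of all $E_s$ | $O(m)$ | no | yes | exponential |

Table 1: Closure properties and compression ranks.

We have not determined whether properness alone implies polynomial compression ranks. The remaining case is a format that neither contains TT nor has a finite exponent.
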